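# How Much Credit Can a Hierarchy Create? Sharp Bounds on Levels-Structure Values for Tree Ensemble Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Levels-structure values explain a prediction while respecting a nested grouping of the features. They sum to the prediction gap, but this identity does not limit how much positive and negative credit may cancel. In this paper, I determine how large these values can be for the path-dependent game of a forest with depth at most $D$ and leaf values in $[0,1]$. The bounds are worst-case over trees, node covers, observations, hierarchies, and the number of features. With a fixed number $L$ of grouping levels, the total absolute attribution has sharp order $D^{L+1/2}$. With no restriction on the hierarchy, its supremum is exactly $2(3/2)^{D-2}-1$ for $D\ge2$. In the unrestricted case, as many as $(5/4)^{D+o(D)}$ features, and no more, can each receive 99% of the whole output range. The constant $\log(5/4)$ is the capacity of a Z-channel, and the Rényi capacities of that channel give the growth rates of all higher power sums of the attributions. For sums of trees whose coalition values lie in $[0,1]$, the fixed-$L$ exponents double. The growth of the total persists in global importance on suitably dependent data. For forests with independent features and population covers, the expected total is at most $D/2$.

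**Keywords** Levels-Structure Value · Tree Ensemble Models · Feature Attribution · Attribution Stability · Z-Channel · Noisy Binary Search

## 1 Introduction

The Shapley value (Shapley, 1953) averages the marginal contribution of a feature over all feature orderings. The Owen value (Owen, 1977) retains only the orderings that keep prescribed groups together, and the levels-structure value (Winter, 1989) does the same for nested groups. Koh (2026) recently developed algorithms for the levels-structure value of the path-dependent tree game of Lundberg et al. (2020) and applied them to a six-level microbial taxonomy.

Koh suggests comparing the net importance of a block with the summed absolute importances of its members, so that opposing effects within the block become visible. This comparison raises a question. How large can the summed magnitudes be when the model is bounded, and how much of their size can be due to the hierarchy? The same quantity measures stability, since by linearity it determines how far an error in the leaf values can move an explanation.

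In this paper, I answer the question in the worst case. Table 1 gives the main rates. For a forest, each grouping level multiplies the largest possible total by a factor of order $D$, and an unrestricted hierarchy makes it exponential. At depth 20, the Shapley values of a forest with leaves in $[0,1]$ have total magnitude below $7.1$. The levels-structure values of such a forest can have total magnitude above $2{,}950$.

**Table 1.** Worst-case size of the attributions $\Psi_i$ for trees of depth at most $D$, where $D\ge 2$. The number of features is unrestricted, and $\varepsilon\in(0,1)$ is fixed.

| Model | Hierarchy | $\sum_i\lvert\Psi_i\rvert$ | $\sum_i\Psi_i^2$ | Features with $\lvert\Psi_i\rvert\ge\varepsilon$ |
|---|---|---|---|---|
| Forest, leaves in $[0,1]$ | fixed $L\ge0$ | $\Theta(D^{L+1/2})$ | $\Theta(D^{L})$ | $\Theta(D^{L})$ |
| Forest, leaves in $[0,1]$ | arbitrary | $2(3/2)^{D-2}-1$ | $(4/3)^{D+o(D)}$ | $(5/4)^{D+o(D)}$ |
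| Sum of trees, game in $[0,1]$ | fixed $L\ge0$ | $\Theta(D^{2L+1})$ | $\Theta(D^{2L})$ | $\Theta(D^{2L})$ |

The mechanism is a leak of information. Under a hierarchy, the set of features preceding $i$ reveals where $i$ sits. A tree can use its splits to identify the feature being explained and then let that feature decide the output. The main structural result is that, whatever the hierarchy, one split reveals no more than one use of a Z-channel with crossover probability $1/2$.

Section 2 reviews related work. Section 3 defines the problem and states the two main lemmas. Section 4 presents the bounds, and Section 5 discusses their scope. All proofs are in Sections S1–S5 of the Supplementary Information below.

## 2 Related Work

For the stability of attributions, the closest general result I know is that of Lin, Covert, and Lee (2023). With $p$ features, any average of marginal contributions has Lipschitz constant at most $2\sqrt p$ from the supremum norm on games to the Euclidean norm. This covers the levels-structure value but does not distinguish between hierarchies. Applied tree by tree, it gives $\sum_i\Psi_i^2=O(2^D)$, which Table 1 replaces with the correct rates. Miroshnikov et al. (2021) study mean-square stability of group explanations, including recursive values on partition trees, and show that dependence can make marginal explanations unstable in the data norm. Filom et al. (2023) show that path-dependent attributions can differ between trees computing the same function. I am not aware of earlier sharp bounds that involve both tree depth and hierarchy depth.

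Without a hierarchy, the rates follow from standard analysis on the Boolean cube, and I claim no novelty for the case $L=0$. The $\sqrt D$ bound is the argument of O'Donnell and Servedio (2007). The use of Bernstein and Markov inequalities follows Sarantopoulos (1991) and Filmus et al. (2016). The Chebyshev construction in Section S4 is in the tradition of Nisan and Szegedy (1994), and the depth-three example adapts the Hilbert-matrix argument for triangular truncation (Kwapień and Pełczyński, 1970).

The information-theoretic tools are also established. The potential in Section S3 is a form of Arimoto's (1973) converse, which remains valid with feedback (Polyanskiy and Verdú, 2010). The matching construction uses posterior matching (Horstein, 1963; Shayevitz and Feder, 2011) and a change of channel as in Dueck and Körner (1979). Finishing with a second search among the queried positions is a known device (Dereniowski et al., 2021), and Gretta and Price (2023) attain capacity for asymmetric noisy binary search. What is new here is that hierarchical attribution reduces to such a search, and that one channel is extremal over all hierarchies.

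## 3 Methods

### 3.1 Cooperative Game for Tree Ensemble Models

Let $N$ be a finite set of features and $x$ a target observation. The *tree-aware game* of a binary decision tree assigns a value to $S\subseteq N$ by descending from the root. At a split on a feature in $S$, it follows $x$. At any other split, it averages the two children with their node-cover proportions. Games of ensembles are the corresponding averages or sums. I consider two classes.

- **Class F** consists of the games of averages of trees with depth at most $D$ and leaf values in $[0,1]$. Probability forests are of this kind.
- **Class B** consists of the games $v$ of sums of trees with depth at most $D$ and arbitrary real leaves, subject to $0\le v(S)\le1$ for all $S$. This normalization suits boosting, where trees may cancel one another.

A *query tree* asks questions "is $j\in S$?", never repeats a question along a path, and outputs a number in $[0,1]$. The function it computes is a *query game*. Write $s_j=\mathbf 1\{j\in S\}$. The *degree* of a game is its degree as a multilinear polynomial in the $s_j$.

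**Lemma 1 (Reduction).** *Every game in class F is a convex combination of query games of depth at most $D$. Every such query game is a limit of single-tree games in class F with positive covers. Class B is the set of $[0,1]$-valued games of degree at most $D$.*

### 3.2 Levels-Structure Value

A hierarchy $\mathcal H$ is a rooted tree with leaf set $N$, and $A(u)$ denotes the set of features below a node $u$. The hierarchy has *at most $L$ levels* if every feature is within distance $L+1$ of the root. Order the children of every node uniformly and independently, for instance by giving each child an independent uniform clock. This induces a random order $\prec$ on $N$ in which every $A(u)$ is contiguous. With $P_i=\{j:j\prec i\}$, the levels-structure value is

$$\Psi_i(v)=\mathbb E\{v(P_i\cup\{i\})-v(P_i)\}.$$

It is linear in $v$ and satisfies $\sum_i\Psi_i=v(N)-v(\emptyset)$. The cases $L=0$ and $L=1$ give the Shapley and Owen values. Inserting degree-one nodes or unused features does not change the relative order of the other features, so it does not change their values.

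The *comb* on $\{1,\dots,p\}$ has internal nodes $\{1,\dots,m\}$ for $2\le m\le p$. In the comb, all features smaller than $i$ fall on one common, uniformly random side of $i$. Each larger feature chooses its side by an independent fair coin.

### 3.3 Measures of Attribution Size

For $q\ge1$ and $\varepsilon\in(0,1)$, define

$$M_q^{\mathrm F}(D,L)=\sup\sum_i|\Psi_i(v)|^q,\qquad C_\varepsilon^{\mathrm F}(D,L)=\sup\#\{i:|\Psi_i(v)|\ge\varepsilon\}.$$

The suprema range over all finite $N$, all games in class F, and all hierarchies with at most $L$ levels. The value $L=\infty$ means no restriction. Define $M_q^{\mathrm B}$ and $C_\varepsilon^{\mathrm B}$ in the same way. In both classes,

$$C_\varepsilon\le\varepsilon^{-q}M_q. \tag{1}$$

By Lemma 1, convexity, and continuity, $M_q^{\mathrm F}$ is also the supremum over query games. A query game with $n$ attributions strictly above $\varepsilon$ shows that $C_\varepsilon^{\mathrm F}\ge n$.

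These quantities are also stability constants. If every leaf of a forest changes by at most $\delta$, with splits and covers fixed, then $\Psi$ moves by at most $2\delta(M_q^{\mathrm F})^{1/q}$ in $\ell_q$ norm. No smaller constant is valid for all forests.

### 3.4 What One Split Can Reveal

For sets $U$ and $V$, write $U\prec V$ if every member of $U$ precedes every member of $V$. This holds vacuously if either set is empty.

**Lemma 2 (One-half bounds).** *Fix any hierarchy, disjoint sets $U,V\subseteq N$, and a feature $j\notin U\cup V$.*

*(i) Suppose that $U\cup V\ne\emptyset$. Given the relative order of $U\cup V$, the feature $j$ falls in any specified gap of that order, including either end, with probability at most $1/2$.*

*(ii) For each $i\notin U\cup V\cup\{j\}$ with $\Pr(U\prec i\prec V)>0$, put*
$$\beta_i=\Pr(j\prec i\mid U\prec i\prec V).$$
*Any two of these numbers differ by at most $1/2$.*

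To interpret part (ii), run a query tree on $P_i$ with $i$ unknown. After it has found $U$ present and $V$ absent, its next answer is a coin with bias $\beta_i$. The extreme cases permitted by the lemma have all biases in $\{0,1/2\}$ or all in $\{1/2,1\}$. Each is a Z-channel with crossover probability $1/2$.

## 4 Results

### 4.1 Arbitrary Hierarchies

For $q>1$, let

$$q'=\frac q{q-1},\qquad \rho_q=1+(2^{q'}-1)^{1-q}.$$

Thus $\rho_2=4/3$, while $\rho_q\to3/2$ as $q\downarrow1$ and $\rho_q\to5/4$ as $q\to\infty$.

**Theorem 1 (Forests under arbitrary hierarchies).**

*(i) Total magnitude. For every $D\ge2$,*
$$M_1^{\mathrm F}(D,\infty)=2(3/2)^{D-2}-1.$$

*(ii) Power sums. Let $q>1$. Every game in class F satisfies $\|\Psi\|_q\le\sum_{k=0}^{D-1}\rho_q^{k/q}$ under every hierarchy, and*
$$\lim_{D\to\infty}M_q^{\mathrm F}(D,\infty)^{1/D}=\rho_q.$$

*(iii) Large attributions. For every $\varepsilon\in(0,1)$,*
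$$\lim_{D\to\infty}C_\varepsilon^{\mathrm F}(D,\infty)^{1/D}=5/4.$$

*Single trees under comb hierarchies suffice for all three lower bounds.*

The proof is in Sections S2 and S3. Part (i) counts the tree nodes visited as features are added in random order. The other parts treat the tree as a decoder for the index $i$. The number $\log\rho_q$ is the Rényi capacity of order $q'$ of the Z-channel, and $\log(5/4)$ is its Shannon capacity.

**Remark (Balanced covers).** The extremal examples use very unequal covers, but exponential growth does not require them. Section S2 gives a tree with all cover proportions equal to $1/2$ and $\|\Psi\|_1\ge\frac14(5/4)^{D-1}$.

### 4.2 A Fixed Number of Levels

Write $z_+=\max(z,0)$. Implied constants below may depend on $L$, $q$, and $\varepsilon$.

**Theorem 2 (Forests with $L$ levels).** *For all $D\ge1$, finite $L\ge0$, and $q\ge1$,*
$$M_q^{\mathrm F}(D,L)\le(\pi/2)^q\,D^{(1-q/2)_+}\binom{D+L-1}{L}.$$
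*For fixed $L$, $q$, and $\varepsilon\in(0,1)$,*
$$M_q^{\mathrm F}(D,L)=\Theta\big(D^{L+(1-q/2)_+}\big),\qquad C_\varepsilon^{\mathrm F}(D,L)=\Theta(D^L).$$
*Moreover, $M_1^{\mathrm F}(D,L)\ge\frac12\sqrt k\,(k/3)^L$ for every integer $k\ge1$ with $2k(L+1)+1\le D$.*

Taking $k=4$ shows that about $D/8$ levels already permit exponential growth.

**Theorem 3 (Bounded sums of trees).**

*(i) For all $D\ge1$, finite $L\ge0$, and $q\ge1$,*
$$M_q^{\mathrm B}(D,L)\le(\pi/2)^q\,D^{(2-q)_+}(2D^2)^L.$$
*For fixed $L$, $q$, and $\varepsilon\in(0,1)$,*
$$M_q^{\mathrm B}(D,L)=\Theta\big(D^{2L+(2-q)_+}\big),\qquad C_\varepsilon^{\mathrm B}(D,L)=\Theta(D^{2L}).$$

*(ii) Without a limit on the levels, the total is unbounded at depth three: $M_1^{\mathrm B}(3,\infty)=\infty$.*

Both theorems are proved in Section S4. Among the children of an ancestor of $i$, only the child containing $i$ can have features on both sides of $i$. A single tree can find that child among order $D$ candidates. A bounded polynomial of degree $D$ can find it among order $D^2$ candidates, which doubles the exponent.

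### 4.3 Global Importance Measures

For a sample $x^{(1)},\dots,x^{(n)}$, the global importance used by Koh (2026) is $I_i=n^{-1}\sum_r|\Psi_i(v_{x^{(r)}})|$.

**Proposition 1 (Averaging over observations).**

*(i) Let $D\ge2$ and $0\le L\le\infty$. Consider single trees of depth at most $D$, with leaves in $[0,1]$, whose covers are the counts of the sample being explained. Over all such trees, samples, and hierarchies with at most $L$ levels,*
$$\tfrac18M_1^{\mathrm F}(D-1,L)\le\sup\sum_iI_i\le M_1^{\mathrm F}(D,L).$$

*(ii) Suppose that $X$ has independent coordinates and that the covers of a forest in class F are the positive node probabilities under the law of $X$. Then $\sum_i\mathbb E|\Psi_i(v_X)|\le D/2$ under every hierarchy.*

The proof is in Section S5.

## 5 Discussion

A hierarchy preserves the sum of the attributions but can change their scale. For a forest with leaves in $[0,1]$, only a bounded number of features can have Shapley values above a fixed threshold. With $L$ levels that number can be of order $D^L$, and with a deep hierarchy it can be exponential. Large opposing contributions may therefore reflect the hierarchy as well as the model. Summed absolute importances obtained under different hierarchies need not be comparable.

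The lower bounds are constructions in which the tree and the hierarchy are chosen together. Those of Theorem 1 use exponentially many features and levels. I do not show that greedy training on a real taxonomy produces them, and Proposition 1(ii) identifies one setting in which exponential growth cannot occur on average.

The upper bounds require no such qualification, and they are reassuring for shallow trees. For a depth-three ensemble such as that of Koh (2026), Theorem 1(i) bounds the total absolute margin-scale attribution by twice the sum of the leaf ranges of the trees, whatever the taxonomy. The leading constants for fixed $L$ and the subexponential factors in Theorem 1(ii)–(iii) remain open.

## Supplementary Information

Logarithms are natural unless a base is shown. For a node $t$ of a query tree, $j(t)$ is the feature asked about. The sets $U_t$ and $V_t$ contain the features answered "yes" and "no" on the way to $t$.

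### S1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At each split, independently draw a default child using the cover proportions. Given $S$, follow $x$ at splits on $S$ and follow the default elsewhere. The expected output is the tree-aware game. For fixed defaults, deleting redundant questions leaves a query tree of depth at most $D$.

Conversely, read a query tree as a decision tree on binary features, take $x=\mathbf 1$, and give every "yes" branch cover proportion $\eta$. Its tree-aware game tends to the query game as $\eta\downarrow0$.

Query games of depth at most $D$ have degree at most $D$, so all games in class B do too. With $x=\mathbf 1$ and equal covers, the natural tree for $\prod_{j\in T}x_j$ has game $\prod_{j\in T}(1+s_j)/2$. For $|T|\le D$, these products span the multilinear polynomials of degree at most $D$. ∎

**Proof of Lemma 2.** If $U\cup V=\emptyset$, every $\beta_i$ equals $1/2$. Otherwise, let $u$ be the lowest ancestor of $j$ whose block meets $U\cup V$. The child of $u$ containing $j$ does not meet $U\cup V$.

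(i) Suppose that $m\ge1$ children of $u$ meet $U\cup V$. The child containing $j$ takes one of $m+1$ positions among them, uniformly and independently of the relative order of $U\cup V$. Different positions give different gaps.

(ii) Fix an admissible $i$, and let $z$ be the lowest common ancestor of $i$ and $j$. Call the children of $z$ that do not contain $i$ *side blocks*. The event $U\prec i\prec V$ is an intersection of independent events, one at each ancestor of $i$. Only the event at $z$ affects whether $j\prec i$.

If the side block containing $j$ meets $U$, then $\beta_i=1$. If it meets neither $U$ nor $V$, then

$$\beta_i=\frac{a+1}{a+b+2}, \tag{2}$$

where $a$ side blocks meet $U$ and $b$ meet $V$. Indeed, the block of $j$ is inserted uniformly among these $a+b$ blocks and the block of $i$.

Suppose first that $A(u)$ misses $V$. For $i\notin A(u)$, the side block of $j$ contains $A(u)$, so $\beta_i=1$. For $i\in A(u)$, equation (2) applies with $b=0$. Hence all $\beta_i$ lie in $[1/2,1]$. Symmetrically, they lie in $[0,1/2]$ if $A(u)$ misses $U$.

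Now suppose that $A(u)$ meets both sets. Contiguity forces $i\in A(u)$. If some child of $u$ meets both sets, it contains every admissible $i$, and (2) gives the same value for all of them.

Otherwise, $a_0\ge1$ children meet $U$ and $b_0\ge1$ other children meet $V$. If $i$ and $j$ lie in the same child, then $\beta_i=1/2$. If not, then $z=u$ and $(a,b)$ is $(a_0,b_0)$, $(a_0-1,b_0)$, or $(a_0,b_0-1)$. In each case,
$$\frac{a_0}{a_0+b_0+1}\le\beta_i\le\frac{a_0+1}{a_0+b_0+1}.$$
This interval has length at most $1/3$, and each of its points is within $1/2$ of $1/2$. ∎

### S2 Proof of Theorem 1(i)

**Upper bound.** Take a query tree and pad it with questions about new, irrelevant features until all leaves have depth $D$. Subtract $1/2$ from its outputs.

Call $t$ *visited* if $U_t\prec V_t$, or equivalently if some initial segment of $\prec$ reaches $t$. A visited internal node has two visited children if $U_t\prec j(t)\prec V_t$, and one otherwise. Let $W_k$ be the expected number of visited nodes at depth $k$. Then $W_1=2$, and Lemma 2(i) gives $W_{k+1}\le\frac32W_k$ for $k\ge1$. Hence

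$$W_{D-1}\le2(3/2)^{D-2}. \tag{3}$$

Write $v=\sum_tv_t$ over the nodes at depth $D-1$, where $v_t$ equals $v$ on the coalitions reaching $t$ and is zero elsewhere. Let $\mu_0,\mu_1\in[-\frac12,\frac12]$ be the "no" and "yes" outputs at $t$. Condition on the relative order of $U_t\cup V_t$. If $t$ is not visited, all marginal contributions to $v_t$ vanish.

If $t$ is visited, let $a$, $b$, and $g$ be the conditional probabilities that $j(t)$ falls before the last member of $U_t$, after the first member of $V_t$, and between the two. Then $a+b+g=1$ and $g\le1/2$. Only the last member of $U_t$, the feature $j(t)$, and the first member of $V_t$ can contribute. The absolute values of their conditional mean contributions sum to

$$|a\mu_1+(1-a)\mu_0|+g|\mu_1-\mu_0|+|b\mu_0+(1-b)\mu_1|. \tag{4}$$

By convexity, it suffices to bound (4) when $|\mu_0|=|\mu_1|=1/2$. If $\mu_0=\mu_1$, it equals $1$. Otherwise it equals $|a-\frac12|+g+|b-\frac12|$. This is $2g\le1$ when $a,b\le\frac12$, and is $|a-b|+g\le1$ in the remaining cases. Thus $\|\Psi(v_t)\|_1\le\Pr(t\text{ is visited})$.

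One node at depth $D-1$ has $U_t=\emptyset$, and another has $V_t=\emptyset$. Both are always visited. For the first, $a=0$ and the first term of (4), which would equal $1/2$, is absent. So $\|\Psi(v_t)\|_1\le1/2$, and the second node is symmetric. Summing gives $\|\Psi(v)\|_1\le W_{D-1}-1$, and (3) completes the bound.

**Lower bound.** Take a complete query tree of depth $D$ with a different feature at every internal node. It outputs $1$ if the last answer is "yes" and $0$ otherwise. Give the root feature the number $1$. Within the root's "yes" subtree, number the features so that every node is larger than the features of its "no" subtree and smaller than those of its "yes" subtree. Use the opposite rule within the root's "no" subtree. Let $\mathcal H$ be the comb.

For a last question $t$, we have $\Psi_{j(t)}=\Pr(U_t\prec j(t)\prec V_t)$. In the "yes" subtree, $U_t$ is nonempty and consists of features smaller than $j(t)$, while $V_t$ consists of larger features. This probability is therefore $2^{-1-|V_t|}$, and its sum over that subtree is $\frac12(3/2)^{D-2}$. The other subtree contributes the same amount.

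The last questions thus receive $(3/2)^{D-2}$ in total. Since $v(N)-v(\emptyset)=1$, the remaining features receive $1-(3/2)^{D-2}$. Hence $\|\Psi\|_1\ge2(3/2)^{D-2}-1$. ∎

**Balanced covers.** Use the same tree, with the first numbering rule at every node, $x=\mathbf 1$, and equal covers. The marginal contribution of a last feature $j(t)$ is
$$\frac12\prod_{j\in U_t}\frac{1+s_j}2\prod_{j\in V_t}\frac{1-s_j}2\ge0.$$
With probability at least $1/2$, all smaller features precede $j(t)$. Hence $\Psi_{j(t)}\ge\frac14\,4^{-|V_t|}$, and these bounds sum to $\frac14(5/4)^{D-1}$.

### S3 Proof of Theorem 1(ii)–(iii)

**Upper bounds.** Put $\gamma=\rho_q^{1/q}$. I first show that, if $z\ge0$ and the entries of $\beta$ lie in a subinterval of $[0,1]$ of length $1/2$, then

$$\|z\beta\|_{q'}+\|z(1-\beta)\|_{q'}\le\gamma\|z\|_{q'}, \tag{5}$$

where products are coordinatewise.

Write $\beta_i=c+y_i/2$ with $c\in[0,\frac12]$ and $y_i\in[0,1]$. The left side is convex in $(c,y)$, so it is maximized at a vertex. By the symmetry $\beta\leftrightarrow1-\beta$, assume that every $\beta_i$ is $0$ or $1/2$. Normalize $\|z\|_{q'}=1$ and set
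$$w=(1-2^{-q'})\sum_{i:\,\beta_i=1/2}z_i^{q'}.$$
The left side of (5) becomes $(2^{q'}-1)^{-1/q'}w^{1/q'}+(1-w)^{1/q'}$. Hölder's inequality bounds it by $\{1+(2^{q'}-1)^{-q/q'}\}^{1/q}=\gamma$.

Now fix a query tree and a vector $\sigma\ge0$ with $\|\sigma\|_{q'}=1$. Define
$$z_i(t)=\sigma_i\Pr(U_t\prec i\prec V_t)\quad\text{for }i\notin U_t\cup V_t,$$
and put $z_i(t)=0$ otherwise. The vectors at the children of $t$ are obtained by setting coordinate $j(t)$ to zero and multiplying the others by $\beta_i$ or $1-\beta_i$. By Lemma 2(ii) and (5), the norms $\|z(t)\|_{q'}$ at depth $k$ sum to at most $\gamma^k$.

A feature $i$ can contribute only if the tree asks about it on input $P_i$, and its contribution then has magnitude at most $1$. Therefore
$$\sum_i\sigma_i|\Psi_i|\le\sum_{t\text{ internal}}z_{j(t)}(t)\le\sum_{k=0}^{D-1}\gamma^k.$$
Duality gives the inequality in (ii). By (1), $\limsup_D(C_\varepsilon^{\mathrm F})^{1/D}\le\rho_q$ for every $q>1$. Letting $q\to\infty$ gives the upper bound in (iii).

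**From attribution to search.** Form a comb whose smallest feature is an *anchor*. After it, for $m=1,\dots,n$ in turn, place a *target* $e_m$ followed by $D$ *probes of rank $m$*. A probe *fires* on a coalition if its membership differs from that of the anchor. On the coalition $P_{e_J}$, probes of rank $m<J$ never fire. Probes of rank $m\ge J$ fire independently with probability $1/2$.

Consider any procedure that adaptively reads at most $D-2$ distinct probes and names an index $\widehat J$. It yields a query tree of depth at most $D$: ask about the anchor, run the procedure, and output $s_{e_{\widehat J}}$. Targets are asked about only at the last step, so

$$\Psi_{e_J}=\Pr(\widehat J=J\text{ on input }P_{e_J}). \tag{6}$$

**Lemma 3 (Search).** *Let $h$ be the binary entropy function. Fix $a\in(0,1)$ and $s\in[\frac12,1)$, and put*
$$R=h(as)-ah(s)>0,\qquad\Delta=a\{\log2-h(s)\}.$$
*Let $0<\delta<R$ and $n=\lfloor e^{k(R-\delta)}\rfloor$. For large $k$, some procedure with at most $k+\lceil\log_2k\rceil^2$ probes finds a uniformly random $J$ with probability at least $e^{-k(\Delta+\delta)}$. If $s=1/2$, its success probability tends to $1$.*

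*Proof.* Define an auxiliary law $\mathbb Q$ as follows. Draw $\theta$ uniformly from $(0,1]$ and put $J=\lceil n\theta\rceil$. At step $r\le k$, let $\xi_r$ be the smallest $a$-quantile of the $\mathbb Q$-posterior of $\theta$ given $Y_1,\dots,Y_{r-1}$. Set $X_r=\mathbf 1\{\theta\le\xi_r\}$ and draw $Y_r\sim\mathrm{Bernoulli}(sX_r)$.

The $Y_r$ are independent $\mathrm{Bernoulli}(as)$ variables, and $\sum_r(Y_r-sX_r)$ is a martingale with bounded increments. Thus, in $\mathbb Q$-probability,
$$k_Y:=\sum_rY_r=ask+o(k),\qquad k_X:=\sum_rX_r=ak+o(k).$$
The final posterior density at the true $\theta$ is
$$\frac{s^{k_Y}(1-s)^{k_X-k_Y}}{(as)^{k_Y}(1-as)^{k-k_Y}}=e^{kR+o(k)}.$$
Let $G$ be the event that some $\xi_r$ lies in the cell $((J-1)/n,J/n]$. Outside $G$, the posterior density is constant on that cell and hence at most $n$ there. It follows that $\mathbb Q(G)\to1$.

Let $\mathbb P$ use the same thresholds, as functions of the earlier answers, but draw $Y_r\sim\mathrm{Bernoulli}(X_r/2)$. In $\mathbb Q$-probability,
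$$\frac{d\mathbb P}{d\mathbb Q}=\frac{2^{-k_X}}{s^{k_Y}(1-s)^{k_X-k_Y}}=e^{-k\Delta+o(k)}.$$
So $\mathbb P(G)\ge e^{-k(\Delta+\delta/2)}$ for large $k$. If $s=1/2$, then $\mathbb P=\mathbb Q$.

The actual procedure reads a fresh probe of rank $m_r=\lceil n\xi_r\rceil$ at step $r$. While $m_r\ne J$, the conditions $J\le m_r$ and $\theta\le\xi_r$ agree. The answers therefore follow $\mathbb P$ until the first time that $m_r=J$. Hence the list $\{m_1,\dots,m_k\}$ contains $J$ with probability $\mathbb P(G)$.

Finish by binary search within this list. To test whether $J\le m$, read $\lceil\log_2k\rceil$ fresh probes of rank $m$ and answer "yes" if any fires. Given that the list contains $J$, this stage fails with probability at most $\lceil\log_2k\rceil/k$. ∎

**Lower bounds.** Choose the largest $k$ with $k+\lceil\log_2k\rceil^2\le D-2$, so that $k/D\to1$.

For (iii), take $s=1/2$ and $a=2/5$, which gives $R=\log(5/4)$. By (6), the mean attribution of the $n$ targets tends to $1$. Each is at most $1$, so at least half of them eventually exceed $\varepsilon$. Let $\delta\downarrow0$.

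For (ii), equation (6) and Jensen's inequality give $\sum_J\Psi_{e_J}^q\ge ne^{-qk(\Delta+\delta)}$. Hence
$$\liminf_{D\to\infty}D^{-1}\log M_q^{\mathrm F}(D,\infty)\ge R-q\Delta=h(as)+a(q-1)\{h(s)-q'\log2\}.$$
Take $s=1-2^{-q'}$, for which $h(s)-q'\log2=-s\log(2^{q'}-1)$. With $y=as$, the right side becomes $h(y)+y\log(\rho_q-1)$. At $y=1-1/\rho_q$ it equals $\log\rho_q$. This choice is admissible because $y<1/2<s$. ∎

### S4 Proofs of Theorems 2 and 3

I use three classical inequalities.

- **Bernstein.** A real trigonometric polynomial of degree at most $D$ that is bounded in absolute value by $b$ has derivative bounded by $Db$.
- **Markov.** A polynomial of degree at most $D$ that maps $[0,1]$ into itself has derivative bounded in absolute value by $D^2$ there.
- **Hilbert.** Real numbers $y_1,\dots,y_n$ satisfy $\sum_m\{\sum_{l\ne m}y_l/(m-l)\}^2\le\pi^2\sum_ly_l^2$.

**The case $L=0$.** Let $S$ contain each feature independently with probability $\tau$, and put
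$$\partial_iv(\tau)=\mathbb E\{v(S\cup\{i\})-v(S\setminus\{i\})\}.$$
Conditioning on the clock of $i$ gives Owen's (1972) formula $\Psi_i=\int_0^1\partial_iv(\tau)\,d\tau$.

Write $\nu=\sqrt{\tau(1-\tau)}$. The variables $\psi_i=(s_i-\tau)/\nu$ are orthonormal, and $\nu\,\partial_iv=\mathbb E\{(v-\frac12)\psi_i\}$. Bessel's inequality gives $\|\partial v\|_2\le1/(2\nu)$ for every $[0,1]$-valued game.

For a query game, neither the event that $i$ is not asked nor the output on that event depends on $s_i$. For any signs $\sigma_i$, it follows that
$$\nu\sum_i\sigma_i\partial_iv=\mathbb E\Big\{(v-\tfrac12)\sum_{i\text{ asked}}\sigma_i\psi_i\Big\}\le\frac{\sqrt D}2,$$
because the inner sum is a martingale with at most $D$ steps of unit variance.

For class B, write $\tau=(1+\cos\varphi_0)/2$ with $0<\varphi_0<\pi$. Evaluate the multilinear polynomial $v-\frac12$ at $s_i=\{1+\cos(\varphi_0+\sigma_i\varphi)\}/2$. This is a trigonometric polynomial in $\varphi$ of degree at most $D$, bounded by $1/2$. Its derivative at zero is $-\nu\sum_i\sigma_i\partial_iv$. Bernstein's inequality gives $\|\partial v\|_1\le D/(2\nu)$.

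Since $\int_0^1d\tau/\nu=\pi$, we have $\|\Psi\|_2\le\pi/2$ in both classes. Likewise, $\|\Psi\|_1\le\frac\pi2\sqrt D$ in class F and $\|\Psi\|_1\le\frac\pi2D$ in class B. The upper bounds for $L=0$ follow from $\|\Psi\|_q^q\le\|\Psi\|_1^{2-q}\|\Psi\|_2^{2q-2}$ when $q\le2$, and from $\|\Psi\|_q\le\|\Psi\|_2$ when $q\ge2$.

**Adding a level.** Let $L\ge1$, and pad the hierarchy so that all features have depth $L+1$. Draw $\tau$ uniformly. Let $Z$ contain the block $A(c)$ of each child $c$ of the root independently with probability $\tau$. Then $Z\setminus A(c)$ has the law of the set of features preceding that block. Define
$$v_{c,Z}(S)=v\big((Z\setminus A(c))\cup S\big),\qquad S\subseteq A(c).$$
For $i\in A(c)$,

$$\Psi_i(v)=\mathbb E_Z\,\Psi_i(v_{c,Z}), \tag{7}$$

where the right side uses the hierarchy below $c$, which has $L-1$ levels.

For a query tree, run it on $Z$ and let $m_c$ be the first step that asks about a member of $A(c)$. If there is no such step, $v_{c,Z}$ is constant. Otherwise it is a query game of depth at most $D-m_c+1$. The finite $m_c$ are distinct members of $\{1,\dots,D\}$. Jensen's inequality in (7) gives
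$$M_q^{\mathrm F}(D,L)\le\sum_{m=1}^DM_q^{\mathrm F}(m,L-1).$$
The identity $\sum_{m=1}^D\binom{m+L-2}{L-1}=\binom{D+L-1}L$ now proves the upper bound of Theorem 2 by induction.

For class B, let $w_c=\mathbb E_Zv_{c,Z}$. Choose a maximizer $S_c^+$ and a minimizer $S_c^-$ of $w_c$, and put $o_c=w_c(S_c^+)-w_c(S_c^-)\le1$. For fixed $Z$, replace each $Z\cap A(c)$ by $S_c^\pm$ independently with probability $\eta$, and let $f_\pm(\eta)$ be the expected value of $v$. Each $f_\pm$ has degree at most $D$ and maps $[0,1]$ into itself. By Markov's inequality,
$$\sum_c\{v_{c,Z}(S_c^+)-v_{c,Z}(S_c^-)\}=f_+'(0)-f_-'(0)\le2D^2.$$
Averaging over $Z$ gives $\sum_co_c^q\le\sum_co_c\le2D^2$. Shifting and rescaling each $w_c$ in (7) yields
$$M_q^{\mathrm B}(D,L)\le2D^2M_q^{\mathrm B}(D,L-1).$$
This proves the upper bound of Theorem 3(i). In both classes, the upper bound on $C_\varepsilon$ is (1) with $q=2$.

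**A common lower-bound construction.** A *selector of arity $d$* is a family of nonnegative functions $\omega_1,\dots,\omega_d$ on $\{0,1\}^d$ with three properties: $\sum_c\omega_c\le1$; $\omega_c(y)=0$ when $y_c=0$; and $\omega_c=1$ at the $c$th unit vector. Let $g$ be a $[0,1]$-valued base game with $m$ distinguished features, each satisfying $\partial_ig(\tau)\ge\lambda>0$ for all $\tau$.

Start from a complete $d$-ary tree of height $L$, called the skeleton. Give every non-root skeleton node $r\ge2$ additional feature children, called its *sentinels*. Give every skeleton leaf its own copy of the features of $g$, also as children. This hierarchy has $L$ levels.

Let $y_c(S)$ indicate that $S$ contains some but not all sentinels of $c$. At each skeleton leaf use its copy of $g$. At any other skeleton node, define
$$v_u=\sum_c\omega_c(y)\,v_c,$$
where $c$ and the coordinates of $y$ range over its skeleton children. The game $v$ at the root takes values in $[0,1]$.

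Let $i$ be a distinguished feature with non-root skeleton ancestors $c_1,\dots,c_L$. Every skeleton sibling of these nodes lies entirely inside or outside $P_i$, so its indicator is zero. The marginal contribution of $i$ to $v$ is therefore its contribution to $g$ times $\prod_ly_{c_l}(P_i)$.

Each factor $y_{c_l}(P_i)$ depends only on the ordering of the children of $c_l$, and it equals $1$ with probability $(r-1)/(r+1)$. Given the clock $\tau$ of $i$, the last factor is independent of the contribution to $g$, whose conditional mean is $\partial_ig(\tau)$. Hence $md^L$ features satisfy

$$\Psi_i(v)\ge\lambda\Big(\frac{r-1}{r+1}\Big)^L. \tag{8}$$

**Selectors.** For class F, take $d=k$ and let $\omega_c$ indicate that $c$ is the first index with $y_c=1$. Each level adds at most $rk$ to the query depth.

For class B, take $d=\lfloor\sin^{-2}(\pi/(2k))\rfloor=\Theta(k^2)$. With $T_k$ the Chebyshev polynomial, put
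$$H(z)=\tfrac12\Big\{1-T_k\Big(1-2z\sin^2\frac\pi{2k}\Big)\Big\}.$$
Then $H(0)=0$, $H(1)=1$, and $0\le H\le1$ on $[0,d]$. The quotient $H(z)/z$ is a polynomial. Thus $\omega_c(y)=y_cH(z)/z$, evaluated at $z=\sum_{c'}y_{c'}$, is a selector of degree at most $k$. Each level adds at most $rk$ to the degree.

**Base games.** First take $g(S)=s_1$, so that $m=\lambda=1$. Fix $r$ large enough that the right side of (8) exceeds $\varepsilon$, and take $k=\Theta(D)$ within the depth limit. This gives $C_\varepsilon^{\mathrm F}=\Omega(D^L)$ and $C_\varepsilon^{\mathrm B}=\Omega(D^{2L})$. By (1), it also gives the lower bounds on $M_q$ for $q\ge2$.

For $q<2$ in class F, take $r=2$ and disjoint sets $G_+$ and $G_-$ of sizes $k+1$ and $k$. Let $g=\mathbf 1\{|S\cap G_+|>|S\cap G_-|\}$. For $i\in G_+$, the derivative $\partial_ig(\tau)$ is the probability that two independent $\mathrm{Bin}(k,\tau)$ variables agree. Thus
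$$\partial_ig(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}\{1-4\tau(1-\tau)\sin^2(\varphi/2)\}^k\,d\varphi\ge4^{-k}\binom{2k}k\ge\frac1{2\sqrt k}.$$
The total depth is at most $2k(L+1)+1$, and (8) gives
$$\sum_i|\Psi_i|^q\ge k^{L+1}(2\sqrt k)^{-q}\,3^{-qL}.$$
This completes the proof of Theorem 2.

For $q<2$ in class B, take $r=2$, an odd $k\ge3$, and disjoint sets $G_\pm$ of size $n=8k^2$. Let $T(z)=\sin(k\arcsin z)=\pm T_k(z)$ and
$$g(S)=\frac12+\frac12T\Big(\frac{|S\cap G_+|-|S\cap G_-|}n\Big).$$
On $[-1,1]$ we have $T'(z)\ge k-4k^3z^2$, as the following three cases show.

- If $|z|\le1/k$, then $T'(z)\ge k\cos(k\arcsin z)\ge k(1-\pi^2k^2z^2/8)$.
- If $1/k<|z|\le1/\sqrt2$, then $|T'(z)|\le\sqrt2\,k$.
- If $|z|>1/\sqrt2$, then $|T'(z)|\le k^2$.

For $i\in G_+$, we have $\partial_ig(\tau)=\mathbb E\,T'(\zeta)/(2n)$, where
$$n\zeta=\mathrm{Bin}(n-1,\tau)+\mathrm{Unif}[0,1]-\mathrm{Bin}(n,\tau)$$
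with independent terms. Since $\mathbb E\zeta^2\le1/n$, it follows that $\partial_ig(\tau)\ge k/(4n)=1/(32k)$. The total degree is at most $k(2L+1)$, and (8) gives $\sum_i|\Psi_i|^q=\Omega(k^{2L+2-q})$. This completes the proof of Theorem 3(i).

**Depth three.** Use the comb on $b_1<a_1<\dots<b_n<a_n$, write $\chi_j=2s_j-1$, and set
$$v=\frac12+\frac1{2\pi^2n}\sum_{m=1}^n\chi_{a_m}\Big(\sum_{l\ne m}\frac{\chi_{b_l}}{m-l}\Big)^2.$$
This game has degree at most three, and it lies in $[0,1]$ by Hilbert's inequality. On $P_{a_m}$, the signs $\chi_{b_l}$ with $l<m$ coincide, while those with $l>m$ are independent and fair. Therefore
$$\Psi_{a_m}\ge\frac1{\pi^2n}\Big(\sum_{l<m}\frac1{m-l}\Big)^2\ge\frac{\log^2m}{\pi^2n}.$$
The sum over $m$ is $\Omega(\log^2n)$, which proves Theorem 3(ii). ∎

### S5 Proof of Proposition 1

(i) The upper bound holds for each observation. For the lower bound, take a query game $v$ of depth at most $D-1$, and attach a new feature $z$ to the root of its hierarchy. Since $v=(1-s_z)v+s_zv$, one of these two terms has total absolute attribution at least $\frac12\|\Psi(v)\|_1$.

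Replacing every coalition by its complement negates $\Psi$, because reversal preserves the law of $\prec$. It also preserves query depth and exchanges $s_z$ with $1-s_z$. We may therefore assume that the large term is $(1-s_z)v$.

Build a tree that first splits on $z$. Its "yes" child is a leaf with value $0$, and its "no" child is the tree of $v$. Let half of the sample consist of copies of $\mathbf 1$. Spread the other half over the nonempty leaf cells of the second subtree so that every "yes" branch there has a rational cover proportion $\eta>0$.

As $\eta\downarrow0$, the game at $\mathbf 1$ tends to $\frac12(1-s_z)v$. Hence $\sum_iI_i\ge\frac18\|\Psi(v)\|_1-o(1)$. Taking the supremum over $v$ and its hierarchy proves the claim.

(ii) By convexity, it suffices to treat a single tree $f$. Under independence, the cover proportions along a path multiply, feature by feature, to the probabilities of the sides of the leaf cell. Thus $v_x(S)=\mathbb Ef(x_S,X'_{N\setminus S})$ for an independent copy $X'$ of $X$.

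Let $X^{[i]}$ be $X$ with coordinate $i$ resampled. Jensen's inequality gives
$$\mathbb E|\Psi_i(v_X)|\le\mathbb E|f(X)-f(X^{[i]})|.$$
These two outputs differ by at most $1$, and they differ only if the paths separate at a node $t$ that splits on $i$. Given that both points reach $t$, their $i$th coordinates are independent and identically distributed. They therefore separate there with probability at most $1/2$. Summing over the nodes,
$$\sum_i\mathbb E|\Psi_i(v_X)|\le\frac12\sum_{t\text{ internal}}\Pr(X\text{ reaches }t)\le\frac D2.\qquad∎$$
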